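# How Much Can Sequential Subgraph Selection Save? Worst-Case Rates for Cycle Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bevilacqua et al. (2024) showed that, on a special family of graphs, choosing node-marked subgraphs sequentially saves a logarithmic factor over choosing them at random. We study the saving for a standard task, in the worst case over all graphs: estimating the $k$-cycle density from $T$ subgraphs, for fixed $k\ge3$ and with no limit on depth or width. When the prediction network pools each subgraph separately, the best additive error of random selection, or of independent one-shot selection by a message-passing network, is $\Theta(T^{-k/4})$. With the same prediction network, a sequential policy achieves $O((\log T)^kT^{-k/2})$. Its selection network extends that of Policy-Learn with the order of the marks and a global pooling step. Finally, every sequential policy has error $\Omega(T^{-k/2})$, even if subgraphs communicate, provided the networks are continuous, use normalized aggregation and do not depend on the graph size. In this class, sequential selection reduces the required bag size to its square root, up to logarithms, and no further.

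## 1 Introduction

A Subgraph GNN runs message passing on many copies of a graph, each with one marked node. To reduce the cost, one can keep only $T$ copies, chosen at random (Cotta et al., 2021; Bevilacqua et al., 2022) or in one shot by a message-passing network (OSAN; Qian et al., 2022). Policy-Learn (Bevilacqua et al., 2024) instead chooses each mark after processing the earlier ones. On unions of $\ell$ circulant graphs it uses $\ell$ subgraphs, whereas random selection needs $\Theta(\ell\log\ell)$.

That result concerns one family of graphs. The same paper finds experimentally that Policy-Learn counts triangles and 4-cycles better than random selection, but gives no guarantee for counting. We ask: *how much can sequential selection improve a guarantee that must hold on every graph?*

For cycle densities, it doubles the exponent of the error. Pooling node features across the current subgraphs gives each node a preview of the embedding it would produce if it were marked. A sequential policy can use these previews to keep the bag balanced. The resulting gain is essentially the largest that continuous networks allow.

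**Contributions.** For fixed $k\ge3$, and in the models of Section 3, we prove:

1. One-shot selection with separately pooled subgraphs has optimal error $\Theta(T^{-k/4})$. The lower bound uses only the Weisfeiler–Leman (WL) bound on message passing.
2. An explicit sequential policy attains $O((\log T)^kT^{-k/2})$ without changing the prediction network.
3. No method built from continuous, normalized, size-independent networks has error $o(T^{-k/2})$.

## 2 Related Work

**Subgraph selection.** Later methods shrink the bag by reinforcement learning (Kong et al., 2023), coarsening (Bar-Shalom et al., 2024) or walk-based centrality (Southern et al., 2025). Southern et al. measure counting error against bag size experimentally. Their selector precomputes closed-walk counts at every node. These already determine cycle densities, so it lies outside our policy classes. The full bag determines the spectrum (Rattan & Seppelt, 2023), and averaging closed-walk counts over a random sub-bag gives the Monte Carlo rate $T^{-1/2}$. We know of no earlier sharp rate for sampled bags.

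**Counting and trace estimation.** Tahmasebi et al. (2020) bound the number of finite-valued subgraph encodings needed for exact counting. Klusowski & Wu (2018) give minimax rates for sampled subgraphs and neighborhoods, whereas a marked subgraph processes the whole graph. Hutch++ (Meyer et al., 2021) gains quadratically over Monte Carlo trace estimation, but uses arbitrary probe vectors and combines their responses.

**Techniques.** Polynomial filters for local spectral densities are standard (Dong et al., 2019). Our sampling rule adapts the linear feedback of the self-balancing walk (Alweiss et al., 2021) to a setting like online thinning (Dwivedi et al., 2019). Both works also use dyadic decompositions. We borrow cross-fitting from statistics (Chernozhukov et al., 2018). Our last lower bound draws on random geometric graphs (Bubeck et al., 2016), limits of message passing (Keriven et al., 2020; Böker et al., 2023), and rotation invariance in query lower bounds (Braverman et al., 2020).

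The closest work is Bevilacqua et al. (2024), whose framework we use. Our separation differs from theirs in three respects: (i) the upper bound holds on all graphs; (ii) the gap is polynomial; and (iii) it comes with a nearly matching limit on sequential policies.

## 3 Problem Formulation

Let $G$ be a simple unattributed graph with $n$ nodes and adjacency matrix $A$. The subgraph $S_v$ is $G$ with node $v$ marked. We write $\operatorname{avg}$ for the average over nodes, $|\cdot|$ for the Euclidean norm, and $\|f\|^2=\operatorname{avg}_u|f(u)|^2$. The integer $k\ge3$ is fixed, $T\ge4$, and implicit constants depend only on $k$.

**Networks.** A *continuous network* on marks $v_1,\dots,v_t$ starts from $h^0(u)=(\mathbf 1[u=v_i],A(u,v_i))_{i\le t}$ and applies finitely many layers
$$h^{l+1}(u)=F_l\Big(h^l(u),\ \operatorname{avg}_wA(u,w)h^l(w),\ \operatorname{avg}_wh^l(w),\ h^l(v_1),\dots,h^l(v_t)\Big).\tag{1}$$
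It outputs the final node features or their average. The maps $F_l$ are continuous. They may depend on $k,T,t$, but not on $G$ or $n$. This class includes Subgraph GNNs with normalized aggregation, with or without communication between subgraphs.

**Policies.** A *one-shot policy* draws $T$ independent marks, each from a distribution that is constant on the WL color classes of the unmarked graph. This covers random selection and OSAN's selection rule as analyzed by Bevilacqua et al. (2024). A *continuous sequential policy* draws $v_{t+1}$ from the softmax of scores computed by a continuous network on $v_1,\dots,v_t$.

**Predictors.** A *DS predictor* is any function of the WL color histograms of $G,S_{v_1},\dots,S_{v_T}$. This covers every DS-GNN that pools each subgraph before combining subgraphs, whatever its weights and aggregation. A *mean-pooling predictor* is a special case with the readout of Policy-Learn. It runs one continuous network on each $S_{v_i}$ separately, averages over nodes and subgraphs, and applies a ReLU MLP.

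**Objective.** The target is the homomorphism density $t_k(G)=\operatorname{tr}(A^k)/n^k$. It differs from $2k\cdot\#\{k\text{-cycles}\}/n^k$ by $O(1/n)$. The *error* of a method is
$$\sup_G\ \mathbb E\,|\text{output}-t_k(G)|.$$

## 4 Insights for the Cycle Counting Problem

We first examine what one subgraph reveals and how far one-shot selection can go. All proofs are in Appendix A.

Let $\lambda_i$ be the eigenvalues of $A/n$, with orthogonal eigenfunctions normalized by $\|\phi_i\|=1$. Then
$$A(u,v)=\sum_i\lambda_i\phi_i(u)\phi_i(v),\qquad \sum_i\lambda_i^2\phi_i(v)^2=\frac{\deg v}{n}\le1,\qquad t_k(G)=\sum_i\lambda_i^k.\tag{2}$$
In particular, $\sum_i\lambda_i^2\le1$.

**Selected subgraphs preview the others.** For a polynomial map $\Psi$ from $[-1,1]$ into a Euclidean unit ball, define
$$b(u,v)=A(u,v)\sum_i\lambda_i\Psi(\lambda_i)\phi_i(u)\phi_i(v),\qquad r(v)=\sum_i\lambda_i^2\Psi(\lambda_i)\phi_i(v)^2 .$$
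A continuous network on $S_v$ computes $b(\cdot,v)$ by applying $\Psi(A/n)$ to $A(\cdot,v)$ and multiplying pointwise by $A(\cdot,v)$. Since $b$ is symmetric, it can usefully be pooled along either axis.

**Lemma 1 (Previews).** *We have $\operatorname{avg}_ub(u,v)=r(v)$ and $|r(v)|\le1$. Let $u_1,\dots,u_m$ be independent uniform marks, and let $\hat r(u)$ be the projection of $\frac1m\sum_ib(u,u_i)$ onto the unit ball. For $\Lambda\ge1$, we have $\|\hat r-r\|\le2\sqrt{\Lambda/m}$ with probability at least $1-e^{-\Lambda/2}$.*

**Eigenvalue counts can be rounded.** For suitable $\Psi$, the average of $r$ approximately encodes the number of eigenvalues beyond each threshold. These numbers are integers, so rounding removes small sampling errors. This already beats Monte Carlo, and one-shot selection can do no better.

**Theorem 1 (The one-shot rate).**

*(a) Uniform selection with the mean-pooling predictor of Section 5.3 has error $O(T^{-k/4})$.*

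*(b) For each $T$ there are two regular graphs such that every one-shot policy, with every DS predictor, has expected error $\Omega(T^{-k/4})$ on at least one of them.*

The two graphs come from kernels in which an eigenvalue of order $d^{-1/2}$ has multiplicity $d$ or $d+1$. Each marked subgraph reveals only one integer. Distinguishing the two distributions of this integer takes $\Omega(d^2)$ samples.

## 5 Method

### 5.1 Overview

The policy draws a random pilot sample and computes previews. It then favors nodes whose previews counteract the current imbalance of the bag. The pilot subgraphs also reach the predictor, so we split the pilot in two and use each half to balance the other.

Let $m=\lfloor T/4\rfloor$ and $\Lambda=C_k\log T$, with $C_k$ sufficiently large. Let $\operatorname{clip}$ be the projection onto $[-\frac12,\frac12]$.

> **Algorithm 1: Balanced subgraph selection**
> 1. Draw two lists $U=(u_1,\dots,u_m)$ and $U'$, each of $m$ independent uniform marks.
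> 2. Compute $\hat r$ from $U'$. Set $x=(\hat r-\operatorname{avg}\hat r)/2$ and $B=0$.
> 3. For $s=1,\dots,m$, draw $v_s=v$ with probability proportional to $1-\operatorname{clip}(\langle B,x(v)\rangle/\Lambda)$. Then add $x(u_s)+x(v_s)$ to $B$.
> 4. Repeat steps 2 and 3 with $U$ and $U'$ exchanged.
> 5. Add $T-4m$ uniform marks and pass all $T$ subgraphs to the predictor.

### 5.2 Subgraph Selection Network

As in Policy-Learn, message passing runs independently in each subgraph and is followed by node-wise pooling across subgraphs. We need two additions. The network knows the order of the marks. It also pools once more, over all nodes and over the marked nodes, to obtain $\operatorname{avg}\hat r$ and $B$. All these operations have the form (1), and the sampling weights lie in $[\frac12,\frac32]$. Algorithm 1 is therefore a continuous sequential policy.

### 5.3 Downstream Prediction Network

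Let $J=T^k$ and $\mathcal I=\{\pm j/J:1\le j\le J\}$. For $\theta\in\mathcal I$, put
$$\psi^*_\theta(\lambda)=\begin{cases}(\theta/\lambda)^2&\text{if }\lambda/\theta\ge1,\\0&\text{otherwise,}\end{cases}\qquad \psi_\theta(\lambda)=\mathbb E\,\psi^*_\theta(X_\lambda),$$
where $X_\lambda$ is the average of $J^4$ independent signs of mean $\lambda$. Thus $\psi_\theta$ is a Bernstein polynomial with values in $[0,1]$.

Let $\rho:\mathbb R\to\mathbb R$ equal $j$ within distance $\frac14$ of each integer $j$, and interpolate linearly elsewhere. Define
$$D(y)=\sum_{\theta\in\mathcal I}c_\theta\,\rho(y_\theta/\theta^2),\qquad c_\theta=\theta^k-(\theta-\operatorname{sgn}(\theta)/J)^k .$$

**Lemma 2 (Decoding).** *There are a polynomial map $\Psi$ into a unit ball and vectors $z_\theta$ with $\psi_\theta=\langle z_\theta,\Psi\rangle$ and $|z_\theta|\le\zeta$, where $1\le\zeta=O(\log T)$. Put $a_\theta(v)=\langle z_\theta,r(v)\rangle\in[0,1]$ and $\bar a_\theta=\operatorname{avg}a_\theta$. If $\sigma\ge1/T$ and a random vector $y$ satisfies $\mathbb E|y_\theta-\bar a_\theta|^k\le\sigma^k$ for all $\theta$, then*
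$$\mathbb E|D(y)-t_k(G)|=O(\sigma^{k/2}).$$

We use this $\Psi$ in both networks. The predictor averages $b$ over nodes and selected subgraphs, forms $y_\theta=\frac1T\sum_{i=1}^Ta_\theta(v_i)$, and returns $D(y)$. On $[0,1]^{\mathcal I}$, the map $D$ is a sum of univariate piecewise linear functions, so it is a ReLU MLP.

## 6 Theoretical Analysis

Uniform marks give $\sigma=O(T^{-1/2})$ in Lemma 2. We show that Algorithm 1 gives $\sigma=O((\log T)^2/T)$. Because previews are inexact, it must balance functions that are only approximately linear in $x$.

**Lemma 3 (Balancing with inexact features).** *Fix $x$ with $\operatorname{avg}x=0$ and $|x(u)|\le1$. Run step 3 from $B=0$, with independent uniform $u_s$ and $\Lambda\ge32$. Call $f$ admissible if $\operatorname{avg}f=0$, $\max|f|\le1$, and $\|f-\langle z,x\rangle\|^2\le\Lambda/m$ for some $|z|\le1$. Each admissible $f$ satisfies*
$$\Pr\Big[\Big|\sum_{s\le m}\big(f(u_s)+f(v_s)\big)\Big|>\Lambda/2\Big]\le4m^3e^{-\Lambda/608}.$$

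Lemma 1 supplies exactly the accuracy that this requires.

**Theorem 2 (Sequential selection doubles the exponent).** *Algorithm 1, with the predictor of Theorem 1(a), has error $O((\log T)^kT^{-k/2})$.*

Among continuous networks, neither a better policy nor a stronger predictor improves this exponent.

**Theorem 3 (The limit of sequential selection).** *Every continuous sequential policy with $T$ marks, followed by any continuous network on all the marks, has error $\Omega(T^{-k/2})$.*

The proof places nodes on a sphere of dimension $\Theta(T)$ and hides the trace of an orthogonal involution. However a new mark is chosen, its component outside the subspace already explored points in a uniformly random direction. It therefore carries only $O(1/T)$ information about the trace.

Consequently, with mean-pooling predictors, error $\varepsilon$ takes $\Theta(\varepsilon^{-4/k})$ one-shot marks. For continuous sequential policies, the number is between $\Omega(\varepsilon^{-2/k})$ and $O(\varepsilon^{-2/k}\log^2(1/\varepsilon))$.

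## 7 Conclusions

For cycle densities and mean-pooling predictors, sequential selection improves the worst-case bag size quadratically, up to logarithms. Continuous, normalized, size-independent networks cannot improve it further.

These results concern expressive power and the number of subgraphs, not running time or training. Our networks have depth and width polynomial in $T$, the hard graphs are much larger than $T$, and additive density error is mainly informative for dense graphs. We leave open whether the logarithms are necessary, whether the unmodified Policy-Learn selector attains Theorem 2, and whether Theorem 3 extends to unnormalized or size-dependent networks.

## References

- Alweiss, Liu, Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.
- Bar-Shalom, Eitan, Frasca, Maron. A flexible, equivariant framework for subgraph GNNs via graph products and graph coarsening. NeurIPS 2024.
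- Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR 2022.
- Bevilacqua, Eliasof, Meirom, Ribeiro, Maron. Efficient subgraph GNNs by learning effective selection policies. ICLR 2024.
- Böker, Levie, Huang, Villar, Morris. Fine-grained expressivity of graph neural networks. NeurIPS 2023.
- Braverman, Hazan, Simchowitz, Woodworth. The gradient complexity of linear regression. COLT 2020.
- Bubeck, Ding, Eldan, Rácz. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms, 2016.
- Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
- Cotta, Morris, Ribeiro. Reconstruction for powerful graph representations. NeurIPS 2021.
- Dong, Benson, Bindel. Network density of states. KDD 2019.
- Dwivedi, Feldheim, Gurel-Gurevich, Ramdas. The power of online thinning in reducing discrepancy. Probability Theory and Related Fields, 2019.
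- Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- Keriven, Bietti, Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS 2020.
- Klusowski, Wu. Counting motifs with graph sampling. COLT 2018.
- Kong et al. MAG-GNN: Reinforcement learning boosted graph neural network. NeurIPS 2023.
- Lovász, Szegedy. Limits of dense graph sequences. Journal of Combinatorial Theory B, 2006.
- Meyer, Musco, Musco, Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA 2021.
- Qian et al. Ordered subgraph aggregation networks. NeurIPS 2022.
- Rattan, Seppelt. Weisfeiler–Leman and graph spectra. SODA 2023.
- Southern et al. Balancing efficiency and expressiveness: Subgraph GNNs with walk-based centrality. ICML 2025.
- Tahmasebi, Lim, Jegelka. Counting substructures with higher-order graph neural networks: Possibility and impossibility results. arXiv:2012.03174, 2020.

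## Appendix A: Proofs

Besides the Hoeffding and bounded-differences inequalities, we use two standard facts.

*Freedman's inequality* (1975). If martingale differences are bounded in absolute value by $K$ and their conditional variances sum to at most $V$, their sum $M$ satisfies $\Pr[|M|\ge s]\le2\exp(-s^2/(2V+2Ks))$.

*The two-point bound.* Suppose two targets differ by $\delta$ and the corresponding observation laws have KL divergence at most $\frac12$. Then every estimator has expected error at least $\delta/4$ in one of the cases. Indeed, Pinsker's inequality gives total variation at most $\frac12$, so the two errors sum to at least $\delta/2$. We bound KL divergences by $\chi^2$ divergences.

### A.1 Proof of Lemma 1

The identity $\operatorname{avg}_uA(u,v)\phi_i(u)=\lambda_i\phi_i(v)$ gives $\operatorname{avg}_ub(u,v)=r(v)$. Since $0\le A(u,v)\le1$, orthogonality and (2) give
$$\|b(\cdot,v)\|^2\le\sum_i\lambda_i^2|\Psi(\lambda_i)|^2\phi_i(v)^2\le1 .$$
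Hence $|r(v)|\le1$.

By symmetry of $b$, the independent functions $b(\cdot,u_i)$ have expectation $r$. Thus $Y=\|\frac1m\sum_ib(\cdot,u_i)-r\|$ has $\mathbb EY\le m^{-1/2}$. Changing one mark changes $Y$ by at most $2/m$, so $\Pr[Y>\mathbb EY+\sqrt{\Lambda/m}]\le e^{-\Lambda/2}$. Projection onto the unit ball cannot increase the distance to $r(u)$. ∎

### A.2 Proof of Lemma 2

**The feature map.** Number the values of $X_\lambda$ in increasing order by consecutive indices in $\{0,\dots,2^L-1\}$, with $L=O(\log T)$. For each dyadic interval $I$ of indices, give $\Psi(\lambda)$ the coordinate $\Pr[X_\lambda\in I]/\sqrt{L+1}$. Each index lies in $L+1$ dyadic intervals, so $\Psi(\lambda)$ is an average of unit vectors.

Every interval is a disjoint union of at most $2L$ dyadic intervals. Its probability is therefore $\langle z,\Psi(\lambda)\rangle$ for some $|z|\le\zeta:=\sqrt{2L(L+1)}$. The sets $\{\psi_\theta^*>\tau\}$ are intervals, and integrating over $\tau\in[0,1]$ gives $z_\theta$. By (2), $a_\theta(v)\in[0,1]$.

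**Smoothing.** On either side of $\theta$, the function $\psi^*_\theta$ is $2J$-Lipschitz. Also $\operatorname{Var}X_\lambda\le J^{-4}$. For $|\lambda-\theta|\ge1/J$, Chebyshev's inequality gives
$$|\psi_\theta(\lambda)-\psi^*_\theta(\lambda)|\le J^{-2}+2/J\le3/J.$$
At most two thresholds are closer to $\lambda$, so $\sum_\theta|\psi_\theta(\lambda)-\psi^*_\theta(\lambda)|\le8$.

Let $N_\theta=\#\{i:\lambda_i/\theta\ge1\}$. We have $\bar a_\theta=\sum_i\lambda_i^2\psi_\theta(\lambda_i)$ and $\theta^2N_\theta=\sum_i\lambda_i^2\psi^*_\theta(\lambda_i)$. Hence $\sum_\theta|\bar a_\theta-\theta^2N_\theta|\le8$.

**Rounding.** Put $e_\theta=y_\theta-\bar a_\theta$. The map $\rho$ is 2-Lipschitz and $|c_\theta|\le k|\theta|^{k-1}/J\le k\theta^2/J$. Replacing every $y_\theta$ by $\theta^2N_\theta+e_\theta$ thus changes $D$ by at most $16k/J$.

The sum $\sum_\theta c_\theta N_\theta$ telescopes to $\sum_i\tilde\lambda_i^k$, where $\tilde\lambda_i$ is $\lambda_i$ rounded toward zero to a multiple of $1/J$. This is within $\frac kJ\sum_i|\lambda_i|^{k-1}\le k/J$ of $t_k(G)$. Since $N_\theta$ is an integer,
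$$|D(y)-t_k(G)|\le\frac{17k}J+\frac{2k}J\sum_\theta|\theta|^{k-3}\,|e_\theta|\,\mathbf 1\big[|e_\theta|>\theta^2/4\big].$$

The expectation of $|e_\theta|\mathbf 1[|e_\theta|>\theta^2/4]$ is at most $\min\{\sigma,\ \sigma^k(4/\theta^2)^{k-1}\}$. There are at most $2J\sqrt\sigma$ thresholds with $|\theta|\le\sqrt\sigma$, and they contribute at most $4k\sigma^{k/2}$. The others contribute
$$O\Big(\frac{\sigma^k}J\sum_{|\theta|>\sqrt\sigma}|\theta|^{-k-1}\Big)=O\Big(\frac{\sigma^{(k-1)/2}}J+\sigma^{k/2}\Big).$$
Finally, $1/J\le\min\{\sqrt\sigma,\sigma^{k/2}\}$. ∎

### A.3 Proof of Theorem 1

For (a), Hoeffding's inequality allows $\sigma=O(T^{-1/2})$ in Lemma 2. We prove (b) in four steps.

**Two kernels.** Let $q=\lceil(42T)^{1/4}\rceil+2^{k+1}$ and $d=q^2$. For $p\le d+1$, define a law $\mu_p$ on $\{0,\pm1\}^p$ as follows. Draw $\beta\in[0,1]$ with density $3(1-\beta)^2$. Then let each coordinate independently be $0$ with probability $1-\beta$, and a uniform sign otherwise. Put
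$$K_p(x,y)=\operatorname{Im}\prod_{j=1}^p\Big(1+\frac{\mathrm i\,x_jy_j}q\Big),\qquad P_p=\frac12+\frac{K_p}5 .$$
We have $|K_p|\le(1+1/d)^{(d+1)/2}\le2$, so $0<P_p<1$. All values of $\mu_p$ and $P_p$ are rational.

Writing $x_I=\prod_{j\in I}x_j$, we have
$$K_p(x,y)=\sum_{|I|\text{ odd}}(-1)^{(|I|-1)/2}q^{-|I|}x_Iy_I.$$
The functions $x_I$ are orthogonal in $L^2(\mu_p)$, with squared norms $\mathbb E\beta^{|I|}$. For each odd $j$, the integral operator $K_p$ thus has $\binom pj$ eigenvalues equal to $(-1)^{(j-1)/2}q^{-j}\mathbb E\beta^j$. Its other eigenvalues are zero, and it annihilates constants. Using $\mathbb E\beta=\frac14$ and $\binom{d+1}j-\binom dj\le d^{j-1}$,
$$\operatorname{tr}K_{d+1}^k-\operatorname{tr}K_d^k\ge q^{-k}\Big(4^{-k}-\sum_{j\ge3}q^{-(k-2)(j-1)}\Big)\ge\tfrac12(4q)^{-k}.\tag{3}$$

Let $y|_s$ denote the first $s$ coordinates of $y$. If $y\sim\mu_p$, then $y|_s\sim\mu_s$. Averaging over the remaining signs gives
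$$\mathbb E\big[P_p(x,y)\ \big|\ y|_s=\omega\big]=P_s(x|_s,\omega).\tag{4}$$

**Two graphs.** Choose a large $N$ such that all $N\mu_p(x)$ are integers for both $p\in\{d,d+1\}$. Choose $Q$ such that all $QP_p(x,y)$ are even integers. For a value $\tau$ of either kernel, let $\Delta(\tau)=\{\pm1,\dots,\pm Q\tau/2\}\subset\mathbb Z_Q$. This set is symmetric, omits $0$, and has $Q\tau$ elements.

For each $p$, assign vectors $x^\alpha$ to the indices $\alpha\in[N]$, using each $x$ exactly $N\mu_p(x)$ times. The graph $G_p$ has nodes $(\alpha,\xi)\in[N]\times\mathbb Z_Q^N$, with
$$(\alpha,\xi)\sim(\alpha',\xi')\iff\xi_{\alpha'}-\xi'_\alpha\in\Delta\big(P_p(x^\alpha,x^{\alpha'})\big).$$
Call the nodes with a common first coordinate a *cloud*. Both graphs are simple and have $n=NQ^N$ nodes. By (4) with $s=0$, both are $n/2$-regular.

For random nodes in $k$ distinct clouds, the $k$ cycle edges depend on disjoint coordinates and are independent. Hence $t_k(G_p)$ is within $k^2/N$ of $2^{-k}+5^{-k}\operatorname{tr}K_p^k$. For large $N$, (3) gives
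$$t_k(G_{d+1})-t_k(G_d)\ge\tfrac14(20q)^{-k}=\Omega(T^{-k/4}).\tag{5}$$

**A mark reveals one integer.** Mark a node in cloud $o$, and let $s$ be the number of nonzero coordinates of $x^o$. We show that the WL histogram depends only on $s$, and not on $p$.

For any symmetric $N\times N$ array $c$ over $\mathbb Z_Q$, the map $(\alpha,\xi)\mapsto(\alpha,\xi+c_{\alpha,\cdot})$ is an automorphism. We may therefore assume that the mark is $(o,0)$. Permuting and negating coordinates preserves $\mu_p$ and $P_p$, so we may also assume that $x^o$ is $s$ ones followed by zeros.

Let $C_\omega=\{\alpha\ne o:x^\alpha|_s=\omega\}$, which has size $N\mu_s(\omega)-\mathbf 1[\omega=1^s]$. For $\alpha\in C_\omega$, (4) yields
$$P_p(x^\alpha,x^o)=P_s(\omega,1^s),\qquad\sum_{\alpha'\in C_{\omega'}}P_p(x^\alpha,x^{\alpha'})=|C_{\omega'}|\,P_s(\omega,\omega').$$

For $\alpha\in C_\omega$, color $(\alpha,\xi)$ by $(\omega,\xi_o)$. Using separate colors, color $(o,\xi)$ by $\xi_o$ together with, for each $\omega$, the multiset of $\xi_\alpha$ over $\alpha\in C_\omega$. The mark is alone in its color. The neighbor counts are as follows.

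- A node $(\alpha,\xi)$ of color $(\omega,c)$ has $|C_{\omega'}|P_s(\omega,\omega')Q^{N-1}$ neighbors of color $(\omega',c')$. Indeed, color and adjacency constrain the different coordinates $o$ and $\alpha$ of the neighbor.
- Its neighbors in cloud $o$ are those with $\xi'_\alpha\in c+\Delta(P_s(\omega,1^s))$. Each color class of that cloud is invariant under permutations of the coordinates in $C_\omega$, so the count in each class does not depend on $\alpha$.
- A node $(o,\xi)$ has $Q^{N-1}\#\{\alpha\in C_\omega:\xi_\alpha-c\in\Delta(P_s(\omega,1^s))\}$ neighbors of color $(\omega,c)$.
- Within cloud $o$, adjacency means $\xi_o-\xi'_o\in\Delta(P_s(1^s,1^s))$.

Thus the coloring is equitable, and its class sizes and neighbor counts depend only on $s$. By induction on the rounds, so does the WL histogram.

**The integers are hard to distinguish.** The graphs are regular, so a one-shot policy samples uniformly. In $G_p$, the integer $s$ then has law
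$$\pi_p(s)=3\binom ps\int_0^1\beta^s(1-\beta)^{p-s+2}\,d\beta=\frac{3(p-s+1)(p-s+2)}{(p+1)(p+2)(p+3)} .$$
For $j=d+1-s\in\{0,\dots,d+1\}$,
$$\frac{\pi_d(s)}{\pi_{d+1}(s)}=\Big(1-\frac2{j+2}\Big)\Big(1+\frac3{d+1}\Big).$$
The product lies between its two factors, so
$$\chi^2(\pi_d\,\|\,\pi_{d+1})\le\frac9{d^2}+\sum_{j=0}^{d+1}\frac4{(j+2)^2}\cdot\frac{3(j+1)(j+2)}{(d+2)(d+3)(d+4)}\le\frac{21}{d^2}.$$
The unmarked graphs have equal WL histograms. The two laws of the predictor's input therefore have KL divergence at most $21T/d^2\le\frac12$. The two-point bound and (5) finish the proof. ∎

### A.4 Proof of Lemma 3

**Deterministic estimates.** Define
$$(\mathcal Kg)(u)=\Lambda^{-1}\operatorname{avg}_w\langle x(u),x(w)\rangle g(w).$$
This operator is positive semidefinite, has norm at most $1/\Lambda$, and returns functions of mean zero. For admissible $f$, put $f_j=(I-\mathcal K)^jf$. We claim that
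$$\max|f_j|\le4\quad(j\le m),\qquad\sum_{j<m}\|f_j\|^2\le4\Lambda.\tag{6}$$

Write $f=\langle z,x\rangle+e$ and $\Sigma=\operatorname{avg}xx^\top$. The first term evolves to $\langle(I-\Sigma/\Lambda)^jz,x\rangle$, which is bounded by 1. Its squared norms sum to $\sum_jz^\top(I-\Sigma/\Lambda)^{2j}\Sigma z\le\Lambda$.

For the second term, $\max|e|\le2$ and $\sum_{j<m}\|(I-\mathcal K)^je\|^2\le m\|e\|^2\le\Lambda$. Moreover, $(I-\mathcal K)^je=e-\mathcal Kg$ with $g=\sum_{i<j}(I-\mathcal K)^ie$. Each positive eigenvalue $\kappa$ of $\mathcal K$ satisfies $\kappa\min(j,1/\kappa)^2\le j$. Hence
$$|\mathcal Kg(u)|^2\le\frac{|\operatorname{avg}(xg)|^2}{\Lambda^2}=\frac{\operatorname{avg}(g\,\mathcal Kg)}\Lambda\le\frac{j\|e\|^2}\Lambda\le1 .$$
Together these estimates prove (6).

**A martingale decomposition.** Reveal the pairs $(u_s,v_s)$ in order. Let $B_t$ be the value of $B$ after $t$ steps, and put
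$$Z_t(g)=\sum_{s\le t}\big(g(u_s)+g(v_s)\big),\qquad y_t=\frac{\langle B_t,x\rangle}\Lambda,\qquad\gamma_t=\operatorname{avg}|y_t-\operatorname{clip}y_t| .$$
Given the past, $u_{t+1}$ and $v_{t+1}$ are independent. The density of $v_{t+1}$ relative to the uniform law is at most 3. It differs from $1-y_t$ by at most $2\gamma_t$ in $L^1$, because clipping and normalization each contribute at most $\gamma_t$.

For $g$ of mean zero, $\operatorname{avg}((1-y_t)g)=-Z_t(\mathcal Kg)$. Thus $Z_{t+1}(g)$ equals $Z_t((I-\mathcal K)g)$, plus a martingale difference, plus an error of at most $2\gamma_t\max|g|$. Iterating and using (6) gives
$$|Z_t(f)-M_t(f)|\le8\sum_{s<t}\gamma_s,\tag{7}$$
where $M_t(f)$ is the sum over $s\le t$ of $f_{t-s}(u_s)+f_{t-s}(v_s)$ minus its conditional mean.

By (6), these differences are bounded by 12 and their conditional variances sum to at most $16\Lambda$. For each fixed $t\le m$, Freedman's inequality gives
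$$\Pr[|M_t(f)|>\Lambda/4]\le2e^{-\Lambda/608}.\tag{8}$$

**Clipping is negligible.** Each function $f^u=\langle x(u),x(\cdot)\rangle$ is admissible, and $Z_t(f^u)=\Lambda y_t(u)$. By (8) and Markov's inequality, the following holds except with probability $2m^3e^{-\Lambda/608}$: for every $t<m$, at most an $m^{-2}$ fraction of nodes have $|M_t(f^u)|>\Lambda/4$.

On this event, $\gamma_t\le1/m$ for all $t<m$ by induction. Indeed, if this holds before time $t$, the right side of (7) is at most $8\le\Lambda/4$. Then $|y_t|\le\frac12$ outside an $m^{-2}$ fraction of nodes, while $|y_t|\le m$ everywhere. Applying (7) and (8) to $f$ at time $m$ completes the proof. ∎

### A.5 Proof of Theorem 2

Fix $\theta$ and put $f=(a_\theta-\bar a_\theta)/(2\zeta)$. For the features computed from $U'$,
$$\|f-\langle z_\theta/\zeta,x\rangle\|\le\tfrac12\|r-\hat r\| ,$$
because centering does not increase the norm. By Lemma 1, $f$ is admissible except with probability $e^{-\Lambda/2}$.

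Conditionally on $U'$, the marks in $U$ remain independent and uniform. Lemma 3 therefore bounds the absolute sum of $a_\theta-\bar a_\theta$, over $U$ and its $m$ companion marks, by $\zeta\Lambda$. The same holds for $U'$ and its companions. At most three marks remain, so
$$|y_\theta-\bar a_\theta|\le(2\zeta\Lambda+3)/T$$
except with probability $2e^{-\Lambda/2}+8m^3e^{-\Lambda/608}$. For large $C_k$ this probability is at most $T^{-k}$.

Since $|y_\theta-\bar a_\theta|\le1$ always, Lemma 2 applies with $\sigma=(2\zeta\Lambda+4)/T=O((\log T)^2/T)$. ∎

### A.6 Proof of Theorem 3

Let $a=\max(3T,a_0)$, where $a_0$ is a large integer depending on $k$, and let $d=2a+1$. Put $M_+=\operatorname{diag}(I_{a+1},-I_a)$ and $M_-=-M_+$. For $M\in\{M_+,M_-\}$ and unit vectors $x,y\in\mathbb R^d$, define
$$W_M(x,y)=\tfrac12+\tfrac14\big(\operatorname{sgn}\langle x,y\rangle+\operatorname{sgn}\langle x,My\rangle\big).$$
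Give $n$ nodes independent uniform positions on the sphere, and join each pair independently with probability $W_M$. The cycle density of this graph converges in probability to $\operatorname{tr}W_M^k$ as $n\to\infty$ (Lovász & Szegedy, 2006).

**The targets differ.** Let $S$ be the operator with kernel $\operatorname{sgn}\langle x,y\rangle$, and let $(Rf)(x)=f(M_+x)$. These operators commute, $R^2=I$, and $S$ annihilates even functions. Since $(I\pm R)^k=2^{k-1}(I\pm R)$,
$$\operatorname{tr}W_{M_+}^k-\operatorname{tr}W_{M_-}^k=2^{-k}\operatorname{tr}(S^kR)=2^{-k}\sum_{j\text{ odd}}\kappa_j^k\chi_j .$$
Here $S$ acts as the scalar $\kappa_j$ on the spherical harmonics of degree $j$. That space has dimension $n_j$, and $R$ has trace $\chi_j$ on it. The kernel has absolute value 1 almost everywhere, so $\sum_jn_j\kappa_j^2=1$.

Homogeneous polynomials of degree $j$ split into the harmonic ones and $|x|^2$ times those of degree $j-2$. Hence $n_j\ge\binom{2a+j-1}j$, which is the number of degree-$j$ monomials in $2a$ variables, and
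$$\sum_j\chi_jz^j=\frac{1-z^2}{(1-z)^{a+1}(1+z)^a}=\frac{1+z}{(1-z^2)^a}.$$
Thus $\chi_{2i+1}$ counts the monomials of degree $i$ in $a$ variables. Squaring such a monomial and multiplying by one of $2a$ variables is injective, so $2a\chi_j\le n_j$ for odd $j$. For $j\ge3$ we also have $n_j\ge a^3$, and hence $|\kappa_j|\le a^{-3/2}$. It follows that
$$\sum_{j\ge3\text{ odd}}|\kappa_j|^k\chi_j\le\frac{a^{-3(k-2)/2}}{2a}\le a^{-k/2-1}.$$

On the other hand, $\chi_1=1$. For uniform $y$ on the sphere, Hölder's inequality gives
$$\kappa_1=\mathbb E|y_1|\ge(\mathbb Ey_1^2)^{3/2}/(\mathbb Ey_1^4)^{1/2}\ge(3d)^{-1/2}.$$
For large $a_0$, the targets therefore differ by $\Omega(T^{-k/2})$.

**The limit of a network.** Suppose the marks have positions $x_1,\dots,x_t$. Describe another node by its position $y$ and its adjacency bits $\eta\in\{0,1\}^t$ to the marks. Their law $\nu_t$ has $y$ uniform and, given $y$, independent bits with means $W_M(y,x_i)$.

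Define limit features $H^l$, at such points and at the marks, by (1) with the same initialization and these replacements:

- The global average is $\int H^l\,d\nu_t$.
- The neighbor average at an unmarked point with position $x$ is $\int W_M(x,y)H^l(y,\eta)\,d\nu_t$.
- The neighbor average at mark $i$ is $\int\eta_iH^l(y,\eta)\,d\nu_t$.

For any fixed tuple of distinct marks, $\max_u|h^l(u)-H^l(u)|\to0$ in probability. We prove this by induction, starting from equality at $l=0$. The arguments of $F_l$ lie in a compact set independent of the graph, on which $F_l$ is uniformly continuous. It therefore suffices to treat the averages with $h^l$ replaced by $H^l$. Condition on the marks' positions and mutual adjacencies, and on the position of $u$. The terms indexed by the remaining nodes are then bounded and independent, with the stated integral as their mean. Hoeffding's inequality and a union bound over $u$ complete the induction.

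Now let $q_t$ be the exponential of the policy's score. Relative to uniform tuples, the selected tuple has density $\prod_{t<T}q_t(v_{t+1})/\operatorname{avg}q_t$. This density is bounded independently of $n$, so repeated marks have probability tending to zero. By bounded convergence, the output converges in law to that of a limit process, which draws each new mark from $\nu_t$ reweighted by the limit of $q_t$. Outputs are bounded, so an error bound valid on all finite graphs also holds for this process with target $\operatorname{tr}W_M^k$.

**What the process knows.** Define the *record* after $t$ marks to consist of their mutual adjacencies and all numbers $\langle x_i,x_j\rangle$ and $\langle x_i,Mx_j\rangle$. Let $E$ be the span of the vectors $x_i$ and $Mx_i$, and let $x_E$ denote projection onto $E$. Both $E$ and $E^\perp$ are invariant under $M$.

Consider two configurations with the same record, possibly under different hypotheses. Their vectors $x_i,Mx_i$ have the same Gram matrix. After an orthogonal change of coordinates, the marks coincide and the two involutions agree on $E$. The measures $\nu_t$ then coincide as well.

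We claim that the limit features coincide, and that at unmarked points they depend only on $(x_E,\eta)$. This is true at layer 0. If it holds at layer $l$, averaging $H^l(y,\eta)$ over $\eta$ gives a function $f(y_E)$. The integral $\int\operatorname{sgn}\langle x,y\rangle f(y_E)\,dy$ is invariant under orthogonal maps that fix $E$ pointwise. As $|x|=1$, it is a function $\Phi(x_E)$. The neighbor average is then
$$\tfrac12\textstyle\int f+\tfrac14\big(\Phi(x_E)+\Phi(Mx_E)\big),$$
which is the same in both configurations. The global averages and those at the marks also agree. This proves the claim. In particular, the output is a function of the record, and this function is the same under both hypotheses.

**Each mark reveals little.** Given the record, the next mark's pair $(x_E,\eta)$ has the same law under both hypotheses. Its score depends only on this pair. Hence the direction $w$ of $x-x_E$ is uniform on the unit sphere of $E^\perp$ and independent of the pair. The new entries of the record are determined by $(x_E,\eta)$ and $\beta=(1+\langle w,Mw\rangle)/2$.

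Almost surely, $E$ contains exactly $t$ dimensions of each eigenspace of $M$, because the marks have an absolutely continuous law. With $\alpha=(a-t)/2$, the variable $\beta$ is therefore $\operatorname{Beta}(\alpha+\frac12,\alpha)$ under $M_+$ and $\operatorname{Beta}(\alpha,\alpha+\frac12)$ under $M_-$. The likelihood ratio is $\sqrt{\beta/(1-\beta)}$, so for $t<T$ the $\chi^2$ divergence is
$$\frac\alpha{\alpha-\frac12}-1=\frac1{a-t-1}\le\frac1{a-T}.$$
By the chain rule, the final records have KL divergence at most $T/(a-T)\le\frac12$. The two-point bound gives error $\Omega(T^{-k/2})$. ∎
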